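# Trading value and bits in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** The *control information* $I$ of a policy is its relative entropy from a default policy, accumulated along the trajectory. It was proposed as the cost of communication between a controller and an actuator. We prove coding theorems that say when this reading is right and by how much it fails. In every MDP, every proper policy can be executed exactly and without delay using $I+O(\sqrt{IJ}+J)$ nats, where $J-1$ is the expected number of times the environment departs from its most likely transition. The bound does not involve the horizon or the numbers of states and actions, and the square root cannot be improved. For a channel of fixed capacity we find the exact leading correction to the value-information curve. If such departures occur with a small frequency $\bar\gamma$, the best scheme falls short of the curve by an explicit multiple of $\bar\gamma^{2/3}$. The multiple is determined by the slope of the curve, its curvature, and the first zero of the Airy function.

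## 1 Introduction

Rubin, Shamir and Tishby [12] considered a controller that drives a remote actuator through a channel. They charged each policy its control information and computed the best tradeoff between this charge and the value, using their INFO-RL algorithm. They motivated the charge by identifying it with the least channel capacity needed to carry the control.

This identification needs a coding theorem. Relative entropy becomes a number of bits when long blocks are coded together, but a controller must act before it sees the next state. Coding each action separately adds an overhead at every step. That overhead can far exceed the control information of the soft policies that the theory recommends. Coding many actions in advance wastes bits whenever the environment does something unexpected.

We determine the price of this conflict. Section 3.1 bounds the overhead in an arbitrary MDP by the geometric mean of the control information and the number of unexpected transitions, and shows that this order is optimal. Section 3.2 gives the code. Section 3.3 treats channels of fixed capacity, with matching upper and lower bounds for small random perturbations of any finite, strongly connected deterministic MDP. The lower bound covers every scheme, even when the actuator knows the model and sees the whole past. The upper bound is attained by an actuator that knows no model and sees no states. Section 4 gives an example.

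The closest general result is that of Atay, Chandrasekaran and Kostina [1]. In a related model, they achieve the directed information of a control system by applying one-shot channel simulation [5, 7] at every step. For an episode of length $H$, this method costs $I+H\log(1+I/H)+O(H)$. The one-shot cost is now characterized up to an additive constant [4], but a constant per step is still linear in $H$. Our overhead does not depend on $H$.

Several of our tools are borrowed. Tree codes are classical in rate-distortion theory [6], and Merhav [10] analysed their first-order performance through directed polymers. Our selection rule is a likelihood encoder [3], analysed with the Jensen argument of [13]. Airy corrections with exponent $1/3$ were found by Maillard and Zeitouni [8] and Mallein [9] for the maxima of time-inhomogeneous branching processes. For a random tree with independent rewards and a constant rate of interruption, our constant formally agrees with theirs. Here the interruptions depend on the controlled trajectory, and we prove that no other code does better.

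## 2 Preliminaries

Logarithms are natural unless a base is shown. A binary word $w$ with $k$ bits has length $|w|=k\log 2$. We write $\mathrm{KL}$ for relative entropy, $a^t=(a_1,\dots,a_t)$, and $z^\pm=\max(\pm z,0)$. Standard information inequalities [2] are used freely.

### *2.1 Markov decision processes*

An MDP has a finite or countable state set $\mathcal S$, a finite action set $\mathcal A$, rewards $R(s,a)$ and transition probabilities $P_{s,a}(s')$. The initial state is fixed. A policy may depend on the history $h_t=(s_1,a_1,\dots,s_t)$. Until Section 3.3 an episode ends at a goal state, and a policy is *proper* if it reaches the goal almost surely.

For each $(s,a)$ fix a most likely successor $x_{s,a}$, called *nominal*. Any other transition is a *slip*, and a slip has probability

$$\gamma(s,a)=1-P_{s,a}(x_{s,a}).$$

We write $\gamma_t=\gamma(s_t,a_t)$. The *nominal run* from a history is the continuation obtained by forcing all transitions to be nominal. Up to its next slip, the real process is the nominal run stopped after step $t$ with probability $\gamma_t$.

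### *2.2 Control information*

Fix a default policy $\rho_s(a)>0$. For a proper policy $\pi$, define

$$I_\pi=\mathbb E\sum_t \mathrm{KL}\big(\pi(\cdot|h_t)\,\|\,\rho_{s_t}\big),\qquad J_\pi=1+\mathbb E\sum_t\gamma_t .$$

The first quantity is the control information of [12]. The second measures the opposite flow in the perception-action cycle. Indeed, $\gamma(s,a)$ is at most the entropy of $P_{s,a}$, so $J_\pi-1$ is at most the total entropy of the environment's responses.

### *2.3 Controller and actuator*

An actuator that knew which action to take would need no channel. We express its ignorance as follows. The actuator issues *commands* $u\in[0,1)$. A *wiring* $\theta$ assigns to each history $h$, ending in a state $s$, a map $\theta_h:[0,1)\to\mathcal A$ that turns a uniform command into an action with law $\rho_s$. Only the controller knows the wiring. For a uniform default, one may think of the wiring as renaming the actions, so that the actuator faces an unknown member of a family of equivalent tasks.

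The two parties share randomness that is independent of the wiring. The actuator's *view* consists of this randomness, the history and the words received so far. Step $t$ has three parts.

1. The controller sends a word $w_t$ from a prefix-free set determined by the view. This set may consist of the empty word alone.
2. The actuator issues a command $u_t$ determined by its updated view.
3. The action $a_t=\theta_{h_t}(u_t)$ is taken, and the environment moves.

The controller knows the view and the entire wiring, and may randomize. It cannot foresee transitions. Since the actuator decides when to read, silence carries no information.

A *scheme* is a measurable pair of such rules. It *executes* $\pi$ if, for every wiring, the trajectory has exactly the law induced by $\pi$. Define

$$\mathrm{Len}(\pi)=\inf_{\text{schemes executing }\pi}\ \sup_\theta\ \mathbb E\sum_t|w_t| .$$

Our codes work for every wiring, including a fixed public one under which the actuator simply samples from $\rho$.

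## 3 Trading value and bits

### *3.1 The length of the message*

**Theorem 1.** *In every MDP, every proper policy with finite $I_\pi$ and $J_\pi$ satisfies*

$$I_\pi\ \le\ \mathrm{Len}(\pi)\ \le\ I_\pi+7\sqrt{I_\pi J_\pi}+19J_\pi .$$

*The upper bound is attained by one actuator, which depends on neither the policy nor the rewards.*

Control information is therefore the true cost, to first order, whenever $J_\pi=o(I_\pi)$. This holds however thinly the information is spread over time. The square-root term is necessary.

**Theorem 2.** *For all integers $M\ge1$ and $B\ge240$ there are a finite MDP, a default policy and a policy $\pi$ with $J_\pi=M+1$ and $I_\pi=(1+O(1/B))MB^2/2$, such that*

$$\mathrm{Len}(\pi)\ \ge\ I_\pi+\tfrac1{10}\sqrt{I_\pi J_\pi}.$$

Both theorems are proved in the appendix.

### *3.2 Coding along a plan*

The controller plans the nominal run by choosing a path in a random tree. It reveals the path only as the actuator needs it. The following lemma says how much must be revealed.

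Consider a rooted tree of depth $n$ with random labels. Given the labels at smaller depths, the nodes at depth $p$ are labelled independently. A node whose ancestors carry $y^{p-1}$ receives a label with law $\rho(\cdot|y^{p-1})$.

Let $Q$ be a law on label sequences $y^n$, with countable support. For each $y^p$ with $Q(y^p)>0$, let $\mathcal N(y^p)$ be a finite set of nodes at depth $p$. We require that it be obtained by taking the same number of children from each node of $\mathcal N(y^{p-1})$, starting from the root.

**Lemma.** *Suppose that*

$$Q(y^p)\le\delta\,|\mathcal N(y^p)|\,\rho(y^p)\qquad(1\le p\le n).\tag{1}$$

*Then there is a randomized rule that inspects the labels and either fails or returns a leaf. A returned leaf whose path is labelled $y$ lies in $\mathcal N(y)$. Each $y$ is returned with probability exactly $Q(y)/(1+n\delta)$.*

*Proof.* Give a node $v$ whose path is labelled $y^p$ the weight

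$$\omega(v)=\frac{Q(y^p)}{\rho(y^p)\,|\mathcal N(y^p)|}$$

if $Q(y^p)>0$ and $v\in\mathcal N(y^p)$, and weight zero otherwise. The root has weight 1, and all other weights are at most $\delta$. Given the labels down to $v$, the expected total weight of its children is $\omega(v)$.

Let $\Omega$ be the total weight of the leaves. If $\Omega=0$, fail. Otherwise pick a leaf $v$ with probability $\omega(v)/\Omega$.

Fix a leaf $v$, condition on the labels along its path, and group all leaves by their last node on that path. Each group has expected weight at most the weight of that node. Hence the conditional mean of $\Omega$ is at most $1+n\delta$. By Jensen's inequality, the sequence $y$ is picked with probability

$$\sum_{v\in\mathcal N(y)}\frac{Q(y)}{|\mathcal N(y)|}\,\mathbb E\big[\Omega^{-1}\,\big|\,\text{the path to $v$ is labelled }y\big]\ \ge\ \frac{Q(y)}{1+n\delta}.$$

Rejecting the leaf with a suitable probability, depending on $y$, gives equality. ∎

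For Theorem 1, fix an integer $B\ge2$ and cut the nominal run into *blocks*. A block closes at the first step where its slip probabilities add up to at least $1/B$, or where the run reaches the goal. Blocks after the goal are empty. Let $Q$ and $\rho$ be the laws of the first $B$ blocks of actions under $\pi$ and under the default. Put

$$S_p=\log_2\frac{Q(y^p)}{\rho(y^p)},\qquad S_0=0 .$$

The children of a node are indexed by strings of $k\ge0$ chunks, each of $B$ bits. Such an index is sent with a 1 before each chunk and a final 0. Each node carries its own shared sequence of independent uniform commands, and its label is the block these commands produce. Let $\mathcal N(y^p)$ consist of the nodes whose chunk counts satisfy

$$k_1+\dots+k_l=\Big\lceil \tfrac1B\big(\log_2B+\max_{0\le j\le l}S_j\big)\Big\rceil\qquad(1\le l\le p).\tag{2}$$

Then (1) holds with $n=B$ and $\delta=1/B$.

**Algorithm 1** TREE-CONTROL$(\pi,B)$

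> **send** $B$ in unary
>
> **repeat** (one *plan*)
>
> 1. Apply the Lemma to fresh trees, rooted at the current history, until it returns a leaf.
> 2. Send the number of trees tried, in unary.
> 3. For $p=1,\dots,B$, send the index of the $p$-th node on the chosen path. The actuator issues that node's commands until the block closes. Abandon the plan at once on a slip or at the goal.
>
> **until** the goal is reached

An actuator that knows $\pi$ can work out for itself how many bits to read. This gives a second bound, useful when no action is very unlikely under the default.

**Proposition.** *Suppose that $\rho_s(a)\ge\rho_{\min}>0$ and that $\pi$ has finite expected duration $H$. With $n=\lceil H/J_\pi\rceil$,*

$$\mathrm{Len}(\pi)\le I_\pi+2J_\pi\log\frac{8n(n+1)}{\rho_{\min}} .\tag{3}$$

Its proof follows that of Theorem 1 in the appendix.

### *3.3 Channels of fixed capacity*

A channel of *capacity* $C$ delivers exactly $\lfloor Ct/\log2\rfloor$ bits during the first $t$ steps. Since capacity is a rate, we now use long-run averages. An episodic task fits this setting by restarting at the goal.

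Let $\mathcal S$ be finite, and let the nominal transitions form a strongly connected graph. Perturb them by setting

$$P_{s,a}(s')=\varepsilon\,\kappa(s,a,s')\qquad(s'\ne x_{s,a}),$$

where $\kappa\ge0$ is arbitrary but not identically zero. Write $\gamma(s,a)=\varepsilon\kappa(s,a)$. We compare two curves.

- The *value-information curve* $V_\varepsilon(C)$ is the best average reward among policies whose average control information is at most $C$.
- The *channel curve* $V^{\rm ch}_\varepsilon(C)$ is the limit superior, as $T\to\infty$, of the best expected reward per step that a $T$-step scheme of capacity $C$ can guarantee for all wirings.

For $\varepsilon=0$ the free-energy equation is linear [12], with matrix

$$\Phi_{s,s'}(\beta)=\sum_{a:\,x_{s,a}=s'}\rho_s(a)e^{\beta R(s,a)} .$$

Let $e^{\Lambda(\beta)}$ be its Perron eigenvalue and $Z>0$ a right eigenvector. The INFO-RL policy is

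$$\pi_s(a)=\rho_s(a)\,e^{\beta R(s,a)-\Lambda(\beta)}\,Z(x_{s,a})/Z(s).\tag{4}$$

Its control information per step is $C=\beta\Lambda'(\beta)-\Lambda(\beta)$, and its value is $V_0(C)=\Lambda'(\beta)$. Put $\sigma^2=\beta^2\Lambda''(\beta)$. Let $\bar\kappa>0$ be the stationary mean of $\kappa(s,a)$ under (4) and the nominal dynamics, and let $\bar\gamma=\varepsilon\bar\kappa$.

**Theorem 3.** *Fix $\beta>0$ with $\sigma^2>0$, and let $C$ be as above. As $\varepsilon\to0$,*

$$V_\varepsilon(C)-V^{\rm ch}_\varepsilon(C)=(1+o(1))\,\frac{\alpha}{\beta}\left(\frac{\sigma^2\bar\gamma^2}{2}\right)^{1/3},\tag{5}$$

*where $-\alpha=-2.33811\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$. This loss is attained by an actuator that depends only on $C$ and $\varepsilon$ and never looks at the history.*

Since $V_0'=1/\beta$ and $V_0''=-1/(\beta\sigma^2)$, the leading term can be read from the curve itself:

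$$\alpha\left(\frac{V_0'(C)^4}{2\,|V_0''(C)|}\right)^{1/3}\bar\gamma^{\,2/3}.$$

The proof is in the appendix. The exponent has a simple heuristic explanation. The channel must stay ahead of the control information actually spent, which fluctuates with variance $\sigma^2$ per step. Keeping the lead positive and of size $b$ requires bending the policy, at a cost of order $\sigma^2/b^2$ per step. Each slip destroys the lead, at a cost of order $\bar\gamma b$ per step. The two costs balance when $b$ is of order $\bar\gamma^{-1/3}$.

## 4 Grid world example

Take a grid with periodic boundaries, eight moves and a uniform default. Moving east earns 0, and any other move earns $-1$. With probability $\gamma$ the agent lands in a different neighbouring cell from the one it aimed for. By symmetry,

$$\Lambda(\beta)=\log\frac{1+7e^{-\beta}}8 ,$$

and the value-information curve does not depend on $\gamma$ at all.

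At $\beta=\log7$, INFO-RL moves east half of the time. Its value is $-1/2$, it uses about $0.596$ bits of control information per step, and $\sigma^2=\beta^2/4$. By Theorem 3, the best value over a channel of exactly this capacity is

$$-\tfrac12-(0.936\ldots+o(1))\,\gamma^{2/3}.$$

Thus noise that is invisible to the free energy has a definite cost in communication. The reward lost per slip grows like $\gamma^{-1/3}$ as slips become rare.

## 5 Discussion

Control information is the first-order cost of driving an actuator in a mostly predictable environment. The correction depends on the information that flows back from the environment, which [12] left for later work. The two flows combine through their geometric mean in the worst case. Over a channel of fixed capacity they combine through the law (5).

Average message length and capacity turn out to be different resources. Under the conditions of (3), an actuator that reads on demand pays only a logarithmic overhead per slip. On a fixed schedule, every actuator pays order $\bar\gamma^{-1/3}$ per slip.

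The results have three limitations. The channel is noiseless. The controller's search through the tree is not computationally efficient. Finally, the lower bounds concern the worst wiring, in which a slip makes earlier instructions irrelevant. When the agent can rejoin its old plan, the overhead may be smaller.

# Appendix

## *Proof of Theorem 1*

All lower bounds use the same *random wiring*. For each state, fix a map $\theta^0_s$ that turns a uniform command into an action with law $\rho_s$. Draw independent uniform offsets $\xi_h$, one for each history, and set

$$\theta_h(u)=\theta_s^0(u+\xi_h \bmod 1).$$

The worst wiring is at least as costly as this average. Write $\mathcal W=\mathbb E\sum_t|w_t|$, which we may assume to be finite.

Let $\mu_t$ be the law of $a_t$ given the view just after $w_t$ is received. Now condition on this view and on $a_t=a$. Let $G_t(a,s')$ be the relative entropy, from their prior, of the offsets at the history $(h_t,a,s')$ and all its extensions. It is zero if $s'$ is the goal. This quantity measures what the actuator has been told in advance about one branch of the future.

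**Proposition 4.** *Under the random wiring, every scheme satisfies*

$$\mathcal W\ \ge\ \mathbb E\sum_t\Big[\mathrm{KL}(\mu_t\|\rho_{s_t})+\sum_{s'}\big(1-P_{s_t,a_t}(s')\big)\,G_t(a_t,s')\Big].\tag{6}$$

*Proof.* Consider the offsets at $h_t$ and its extensions. Let $g_t$ and $g_t'$ be their relative entropies from the prior, given the view before and after $w_t$. Then $g_1=0$. The mean increase caused by $w_t$ is a conditional mutual information, which is at most the conditional entropy of $w_t$. By Kraft's inequality,

$$\mathbb Eg_t'\le\mathbb Eg_t+\mathbb E|w_t| .$$

Under the prior, a fixed command produces an action with law $\rho_{s_t}$, independent of all later offsets. Different branches also have independent offsets. Data processing, the chain rule and superadditivity with respect to a product measure therefore give

$$g_t'\ge \mathrm{KL}(\mu_t\|\rho_{s_t})+\sum_a\mu_t(a)\sum_{s'}G_t(a,s').$$

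The transition reveals nothing about the offsets, so

$$\mathbb Eg_{t+1}=\mathbb E\sum_{s'}P_{s_t,a_t}(s')\,G_t(a_t,s').$$

Combine these relations, sum over $t\le T$, drop $\mathbb Eg_{T+1}\ge0$, and let $T\to\infty$. ∎

If the scheme executes $\pi$, then $\mathbb E[\mu_t|h_t]=\pi(\cdot|h_t)$. Convexity and (6) give $\mathcal W\ge I_\pi$, which is the lower bound.

**Proposition 5.** *Algorithm 1 executes $\pi$. With $I=I_\pi/\log2$ and $J=J_\pi$, its expected number of bits is at most*

$$I+\frac{2I}{B-1}+(8B+11)J .$$

*Proof.* Blocks are finite $Q$-almost surely. Otherwise $\pi$ would have positive probability of following an infinite block without a slip, and would not be proper.

Each application of the Lemma succeeds with probability $1/2$, and the successful path has law $Q$. Stopping this path at its first slip gives the law of the real process under $\pi$. Each plan uses fresh randomness, so $\pi$ is executed exactly.

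A block ends by a slip, at the goal, or after accumulating slip probability at least $1/B$. A plan ends by a slip, at the goal, or after accumulating slip probability at least 1. The expected number of slips and the expected accumulated probability both equal $J-1$. Hence the expected numbers of blocks and plans are at most $(B+1)J$ and $2J$.

Consider one plan, and let $p$ be the number of its blocks that are begun. By (2), its node indices take at most

$$(1+1/B)\big(\max_{j\le p}S_j+\log_2B+B\big)+p$$

bits. Reveal the planned blocks one at a time, each together with its slips. Then $p$ is a bounded stopping time and $2^{-S_j}$ is a supermartingale. Therefore

$$\mathbb E\max_{j\le p}(S_j-S_p)\le\log_2\mathbb E\sum_{j=0}^{p}2^{S_j-S_p}\le\log_2(B+1).\tag{7}$$

By the chain rule, $\mathbb ES_p$ is the expected control information of all planned steps in the begun blocks. Given the planned path and that its block is begun, each such step is executed with probability at least $1-1/B$. The terms $S_p$ thus have expected sum at most $I/(1-1/B)$ over all plans.

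Announcing the tree takes 2 bits per plan on average, and announcing $B$ takes $B$ bits. Since $\log_2B+\log_2(B+1)\le2B$, the total is at most

$$\frac{B+1}{B-1}I+2J(3B+5)+(B+1)J+B .$$

The claim follows because $J\ge1$. ∎

Take $B-1=\max\{1,\lceil\frac12\sqrt{I/J}\rceil\}$. The bound becomes at most $I+8\sqrt{IJ}+27J$ bits. Converting to nats completes the proof of Theorem 1.

*Proof of (3).* Use single steps as blocks, plans of $n$ steps, and binary strings as node indices. Just before step $p$ of a plan, the actuator brings the number of path bits it has read up to

$$\big\lceil\log_2(n/\rho_{\min})+\max_{j<p}S_j\big\rceil .$$

It can compute this number from the history, so no delimiters are needed. Since $S_p\le S_{p-1}+\log_2(1/\rho_{\min})$, condition (1) holds with $\delta=1/n$. Apply (7) with $n$ in place of $B$, and allow one bit for rounding and two for announcing the tree. On average, a plan then costs at most the control information of its executed steps plus $\log(8n(n+1)/\rho_{\min})$. The expected number of plans is at most $J_\pi+H/n\le2J_\pi$. ∎

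## *Proof of Theorem 2*

Cut the trajectory into *epochs* at its slips. The controller knows the whole wiring, so it may send information about an epoch before that epoch begins. We first bound what this can gain. Let $\nu\le1/2$ bound the probability of a slip into any single non-goal state.

**Proposition 6.** *Use the random wiring. At the start of each epoch, one can condition on the view and on an auxiliary integer so that the words and actions of the ensuing nominal run satisfy*

$$\Pr(w^t,a^t)\le e^{b_0}\rho(a^t)\quad\text{for all }t.\tag{8}$$

*Here $b_0\ge0$ is determined by the conditioning, and*

$$\mathbb E\sum_{\rm epochs}b_0\le4\nu\,\mathcal W+5\,\mathbb E[\text{number of epochs}].\tag{9}$$

*Proof.* Condition on the view at the start of the epoch. Let $f$ be the density, relative to the prior, of the offsets at the current history and its extensions. Put $g=\mathbb E\log f$ and $\ell=\lceil(\log f)^+\rceil$. Since $\mathbb E(\log f)^-\le\mathbb E f^{-1}\le1$, we have $\mathbb E\ell\le g+2$.

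Set $b_0=\ell-\log\Pr(\ell)$. The entropy of a nonnegative integer variable is at most its mean plus 1. Hence $\mathbb Eb_0\le2g+5$.

Given $\ell$, the offsets have density at most $e^{b_0}$. A sequence $(w^t,a^t)$ determines $t$ commands at $t$ distinct histories. Under the prior, these commands produce $a^t$ with probability $\rho(a^t)$. This proves (8).

The first epoch has $g=0$. The expected sum of $g$ over the other epochs is at most

$$\mathbb E\sum_t\sum_{s'\ne x_{s_t,a_t}}P_{s_t,a_t}(s')\,G_t(a_t,s') .$$

By (6), this is at most $\nu\mathcal W/(1-\nu)\le2\nu\mathcal W$, which gives (9). ∎

We now build the MDP. It has $M$ stages, each containing many states. At each step the state is unchanged with probability $1-1/B$. Otherwise it moves to a uniform state of the next stage, or to the goal from the last stage. The actions are 0 and 1, with $\rho(1)=e^{-B}$ and $\pi(1)=1/2$.

The expected duration is $MB$, and $J_\pi=M+1$. The control information per step is $B/2-O(1)$ and is at most $B/2$. In particular, $\sqrt{I_\pi J_\pi}\le MB$.

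Take a scheme that executes $\pi$. Within one epoch, condition as in Proposition 6, and now let $\mu_t$ be the conditional law of $a_t$ given $(w^t,a^{t-1})$. By (8),

$$b_t:=b_0+\sum_{l\le t}\Big[\log\frac1{\Pr(w_l|w^{l-1},a^{l-1})}-\log\frac{\mu_l(a_l)}{\rho(a_l)}\Big]\ge0 .$$

The epoch length $\tau$ is geometric and independent of the nominal run, so $\mathbb Eb_\tau=\mathbb E\sum_{t\le\tau}b_t/B$. Kraft's inequality gives

$$\mathbb E\sum_{t\le\tau}|w_t|\ \ge\ -b_0+\mathbb E\sum_{t\le\tau}\Big[\log\frac{\pi(a_t)}{\rho(a_t)}+\mathrm{KL}(\mu_t\|\pi)+\frac{b_t}B\Big].$$

The last two terms contribute at least $1/8$ per step in conditional mean:

- If $\mu_t(1)\notin[\frac14,\frac34]$, Pinsker's inequality gives $\mathrm{KL}(\mu_t\|\pi)\ge1/8$.
- Otherwise both actions are possible. The value of $b_t$ after action 0 exceeds its nonnegative value after action 1 by at least $B-\log4\ge B/2$. Action 0 has probability at least $1/4$, so $b_t/B$ has mean at least $1/8$.

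Summing over the $M$ epochs and using (9),

$$\mathcal W\ge I_\pi+MB/8-4\nu\mathcal W-5M .$$

Choose the stages so large that $4\nu(I_\pi+MB)\le M$. Then either $\mathcal W\ge I_\pi+MB$, or

$$\mathcal W\ge I_\pi+MB/8-6M\ge I_\pi+MB/10 .$$

This proves Theorem 2.

## *Proof of Theorem 3*

Let $\pi$ be the policy (4). Write $V_0=V_0(C)$, and put

$$i_t=\log\frac{\pi_{s_t}(a_t)}{\rho_{s_t}(a_t)},\quad \kappa_t=\kappa(s_t,a_t),\quad \kappa_*=\max_{s,a}\kappa(s,a),$$

$$L=\varepsilon^{-1/3},\qquad \lambda=\alpha\left(\frac{\sigma^2\bar\kappa^2}{2}\right)^{1/3}.$$

Note that $C>0$, since $\Lambda(0)=0$, $\Lambda$ is convex and $\Lambda''(\beta)>0$. By (4),

$$\beta\big(V_0-R(s_t,a_t)\big)=C-i_t+\log Z(x_{s_t,a_t})-\log Z(s_t).$$

The terms in $Z$ telescope except at slips. Hence every scheme and every policy satisfies

$$\beta\,\mathbb E\sum_{t\le T}\big(V_0-R(s_t,a_t)\big)=\mathbb E\sum_{t\le T}(C-i_t)+O(1+\varepsilon T).\tag{10}$$

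We first check that $V_\varepsilon(C)=V_0+O(\varepsilon)$. Under any policy, $\mathbb Ei_t$ is at most that policy's expected control information at step $t$. Thus (10) gives $V_\varepsilon(C)\le V_0+O(\varepsilon)$. For the reverse bound, use (4) with parameter $\beta-c\varepsilon$. The stationary law of an irreducible finite chain is smooth in its transition matrix, and $dC/d\beta>0$. For a large enough constant $c$, this policy has information rate at most $C$ and value $V_0-O(\varepsilon)$.

It remains to show that the best long-run average of $C-i_t$ over schemes is $(\lambda+o(1))L^{-2}$.

We use *windows* of $m=\lceil dL^2\rceil$ steps, where $d$ is a constant. Along a nominal run of $\pi$ from a state $s$, put

$$X_l=zL+\sum_{t\le l}(C-i_t).$$

For $r>3$, let $\mathcal E$ be the event that $0<X_l<rL$ for all $l\le m$ and $L<X_m<2L$. Define

$$\Psi=\mathbf 1_{\mathcal E}\exp\Big(-\sum_{l\le m}\gamma_lX_l\Big).$$

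**Proposition 7.** *For each $\eta\in(0,\frac12)$ there are constants $K$, $r$ and $d$ such that, for all small $\varepsilon$ and all $s$,*

$$\mathbb E_\pi\exp\Big(-\varepsilon\sum_{l\le m}(\kappa_lX_l^++KX_l^-)\Big)\le e^{-(\lambda-\eta)d}\qquad(z\ge0),\tag{11}$$

$$\mathbb E_\pi\Psi\ge e^{-(\lambda+\eta)d}\qquad(\eta\le z\le3).\tag{12}$$

*Proof.* We first prove both bounds for the Brownian motion $Y_t=z+\sigma W_t$. The function

$$\phi(z)=\mathrm{Ai}\big((2\bar\kappa/\sigma^2)^{1/3}z-\alpha\big)$$

vanishes at 0, is positive on $(0,\infty)$ and decays rapidly. It satisfies $\frac{\sigma^2}2\phi''=(\bar\kappa z-\lambda)\phi$.

For the upper bound, put $U(z)=\bar\kappa z^++Kz^-$. Choose $\delta\in(0,1)$ with $\lambda':=\lambda-3\bar\kappa\delta>\lambda-\eta$. Let $\psi(z)=\phi(z+2\delta)$ for $z\ge-\delta$. Extend $\psi$ to a positive $C^2$ function that is constant on $(-\infty,-2]$. The inequality

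$$\tfrac{\sigma^2}2\psi''\le(U-\lambda')\psi-\bar\kappa\delta\,\psi$$

holds for $z\ge-\delta$ by the Airy equation. It holds for $z<-\delta$ once $K$ is large. The set $\{U<\lambda'\}$ is bounded, so for a small constant $\zeta>0$ we have

$$\tfrac{\sigma^2}2\psi''\le(U-\lambda')(\psi+\zeta)\quad\text{everywhere.}$$

By Itô's formula, $\exp(\lambda't-\int_0^tU(Y_u)\,du)\,(\psi(Y_t)+\zeta)$ is a supermartingale. Therefore, for large $d$,

$$\sup_z\,\mathbb E\exp\Big(-\int_0^dU(Y_t)\,dt\Big)\le\frac{\sup\psi+\zeta}{\zeta}\,e^{-\lambda'd}<e^{-(\lambda-\eta)d}.$$

For the lower bound, consider $-\frac{\sigma^2}2\partial_z^2+\bar\kappa z$ on $(0,r)$ with zero boundary values. Let $\lambda_r$ be its first eigenvalue and $\phi_r>0$ its normalized eigenfunction. Using a cutoff of $\phi$ in the Rayleigh quotient shows that $\lambda_r<\lambda+\eta$ for large $r$. The Feynman–Kac formula and the eigenfunction expansion give

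$$e^{\lambda_rd}\,\mathbb E\Big[e^{-\bar\kappa\int_0^dY_t\,dt};\ 0<Y_t<r\text{ on }[0,d],\ 1<Y_d<2\Big]\longrightarrow\phi_r(z)\int_1^2\phi_r$$

as $d\to\infty$, uniformly on $[\eta,3]$. For large $d$, the expectation therefore strictly exceeds $e^{-(\lambda+\eta)d}$ on that interval.

Now fix $d$. Under $\pi$ and the nominal dynamics, the pairs $(s_t,a_t)$ form an irreducible finite Markov chain. The sequence $i_t$ has stationary mean $C$ and asymptotic variance $\sigma^2$. The functional central limit theorem and the ergodic theorem [11, Chapter 17] give

$$\Big(L^{-1}X_{\lfloor tL^2\rfloor},\ L^{-2}\sum_{l\le tL^2}\kappa_l\Big)\Longrightarrow\big(Y_t,\ \bar\kappa t\big)$$

in the uniform topology on compact time intervals. The second coordinate is monotone and $\varepsilon=L^{-3}$. Hence the sums in (11) and in $\Psi$ converge, jointly with the path, to the corresponding integrals.

Suppose that a bound failed along a sequence $\varepsilon\to0$. Pass to a subsequence on which $s$ is constant and $z$ converges in $[0,\infty]$. If $z\to\infty$, the left side of (11) tends to zero. If the limit is finite, weak convergence contradicts the strict Brownian bounds. For (12) we use the portmanteau theorem, which applies because $\mathcal E$ is an open condition. ∎

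**Proposition 8.** *For each small $\eta>0$ and all sufficiently small $\varepsilon$, every scheme of capacity $C$ satisfies, under the random wiring,*

$$\mathbb E\sum_{t\le T}(C-i_t)\ge(\lambda-2\eta)\,d\,(T/m-1)-O(1+\varepsilon T).$$

*Proof.* Consider one epoch, conditioned as in Proposition 6. Let $Q$ be the law of the actions in its nominal run. Any $t$ consecutive steps can carry at most $2e^{Ct}$ different word sequences. Summing (8) over these sequences gives

$$\hat b_t:=b_0+\log2+Ct-\log\frac{Q(a^t)}{\rho(a^t)}\ge0 .$$

Let $\tau$ be the length of the epoch, cut at the horizon. Then

$$\sum_{t\le\tau}(C-i_t)=\hat b_\tau-\hat b_0+\log\frac{Q(a^\tau)}{\pi(a^\tau)} .$$

Step $t$ ends in a slip with probability $\gamma_t$, so

$$\mathbb E\sum_{t\le\tau}(C-i_t)\ge-\hat b_0+\mathbb E\sum_{t\le\tau}\Big[\gamma_t\hat b_t+\mathrm{KL}\big(Q(\cdot|a^{t-1})\,\|\,\pi_{s_t}\big)\Big].\tag{13}$$

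Every summand on the right is nonnegative.

Cut the nominal run into windows. Take a window $(j,j+m]$ that fits within the horizon, and condition on $a^j$ and on $\tau>j$. Let $\Delta$ be the relative entropy between the laws of this window under $Q$ and $\pi$. Put

$$X_l=\hat b_j+\sum_{j<t\le l}(C-i_t)=\hat b_l+D_l,\qquad D_l=\log\frac{Q(a_{j+1},\dots,a_l|a^j)}{\pi(a_{j+1},\dots,a_l|a^j)} .$$

We have $\mathbb E_QD_l\le\Delta$ and $\mathbb E_QD_l^-\le\mathbb E_Qe^{-D_l}\le1$. Thus $\mathbb E_Q|D_l|\le\Delta+2$. Since $\hat b_l\ge0$,

$$\kappa_lX_l^++KX_l^-\le\kappa_l\hat b_l+(\kappa_*+K)|D_l| .$$

Apply the Gibbs inequality $\Delta+\mathbb E_QF\ge-\log\mathbb E_\pi e^{-F}$, with $e^{-F}$ the variable in (11). This gives

$$\Delta+\mathbb E_Q\sum_l\gamma_l\hat b_l+\varepsilon m(\kappa_*+K)(\Delta+2)\ge(\lambda-\eta)d .$$

Given the nominal run, each step of the window is executed with probability at least $1-\varepsilon m\kappa_*$. Since $\varepsilon m\to0$, the window contributes at least $(\lambda-2\eta)d$ to (13), in conditional mean.

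Each of the first $T-m$ steps lies in a begun window that fits within the horizon. Over all epochs there are therefore at least $T/m-1$ such windows. Finally, $\nu=O(\varepsilon)$, $\mathcal W\le CT$, and the expected number of epochs is at most $1+\varepsilon\kappa_*T$. By (9), the terms $\hat b_0$ have expected sum $O(1+\varepsilon T)$. ∎

**Proposition 9.** *For each $\eta\in(0,\frac12)$ there is a scheme of capacity $C$ such that, uniformly over wirings,*

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}(C-i_t)\le\big(\lambda+O(\eta)+o(1)\big)L^{-2}.$$

*Its actuator depends only on $C$ and $\varepsilon$ and ignores the history.*

*Proof.* We construct a law for the nominal run, bound its cost, and then transmit it. Put

$$t_0=\lceil\eta L/C\rceil,\quad k=\lceil\sqrt L\rceil,\quad n=k\lceil L^4\rceil,\quad c_1=\max_{s,a}\Big|C-\log\frac{\pi_s(a)}{\rho_s(a)}\Big| .$$

*The law.* We define $Q$ recursively and write $b_t=Ct-\log(Q(a^t)/\rho(a^t))$. The first $t_0$ actions follow $\rho$, so $b_{t_0}/L\in[\eta,3]$. Thereafter, consider a window $(j,j+m]$ with $b_j/L\in[\eta,3]$. Start $X$ at $b_j$, and give the window the density $\Psi/\mathbb E_\pi\Psi$ relative to $\pi$.

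There is a constant $c_0$, independent of $\varepsilon$, such that $-\log\mathbb E_\pi\Psi\in[0,c_0]$ and, on $\mathcal E$, $-\log\Psi\in[0,c_0]$. This follows from (12) and from $\varepsilon mL=O(1)$. Hence

$$b_{j+m}=X_{j+m}-\log(\Psi/\mathbb E_\pi\Psi)\in(L-c_0,\ 2L+c_0),$$

and the recursion can continue. Any initial part of a window has density at most $e^{c_0}$ relative to $\pi$, and $X_l>0$ on its support. Therefore

$$Q(a^t)\le e^{Ct+c_0}\rho(a^t)\quad\text{for all }t.\tag{14}$$

*Its cost.* Follow $Q$ until the first slip or until step $n$, and call this time $\tau$. By (12), a completed window satisfies

$$\sum_l(C-i_l)=b_{j+m}-b_j+\log\frac{\Psi}{\mathbb E_\pi\Psi}\le b_{j+m}-b_j+(\lambda+\eta)d-\sum_l\gamma_lX_l .$$

The window containing $\tau$ contributes $X_\tau-b_j$, and its sum of $\gamma_lX_l$ is at most $c_0$. Adding the windows and the first $t_0$ steps,

$$\sum_{t\le\tau}(C-i_t)\le c_1t_0+c_0+(\lambda+\eta)\frac{\tau}{L^2}+X_\tau\mathbf 1_{\tau>t_0}-\sum_{t_0<l\le\tau}\gamma_lX_l .$$

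The last sum has the same expectation as $X_\tau\mathbf 1\{\tau>t_0,\ \text{slip at }\tau\}$, so these terms cancel. If there is no slip, then $\tau=n$ and $X_\tau\le rL\tau/n$. Thus

$$\mathbb E\sum_{t\le\tau}(C-i_t)\le c_1t_0+c_0+\Big(\frac{\lambda+\eta}{L^2}+\frac{rL}n\Big)\mathbb E\tau .\tag{15}$$

*The code.* Divide time into frames of $k$ steps, and treat the bits of a frame as one word. The all-zero word means "restart". The actuator keeps the list of words completed since the last restart. While this list has fewer than two words, it issues the command 0. Otherwise it issues, during the next frame, $k$ commands from a shared table of independent uniform variables. The table is addressed by the restart time and the list.

After a restart, the controller predicts the history two frames ahead, assuming no slip. It roots a tree at that history. The nodes at depth $p\le n/k$ are the lists of $p+1$ nonzero words, labelled by the $k$ actions their commands produce. Let $\mathcal N(y^p)$ contain all nodes at depth $p$. For small $\varepsilon$, their number is at least

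$$\tfrac12e^{Ck(p+1)}\big(1-2e^{-Ck}\big)^{p+1}\ge\tfrac14e^{Ck(p+1)} .$$

By (14), condition (1) holds with $\delta=4e^{c_0-Ck}$.

The controller sends the path returned by the Lemma, or arbitrary nonzero words if the Lemma fails. Given success, the planned actions have law $Q$. Slips in the two waiting frames are independent of this choice. Failure adds at most $c_1n^2\delta=o(1)$ to the expected cost of the plan.

After any slip, or after $n$ planned steps, the controller finishes the current frame and sends a restart. Each such event, like the start of the process, causes at most $4k$ steps outside plans. The expected number of these events by time $T$ is at most $1+(\varepsilon\kappa_*+1/n)T$.

Sum (15) over the plans begun by time $T$. Cutting off the last plan changes the total by $O(n)$. The long-run average cost is therefore at most

$$\frac{\lambda+\eta}{L^2}+\frac{rL}n+\Big(\frac{\kappa_*}{L^3}+\frac1n\Big)\big(c_1t_0+c_0+4kc_1+o(1)\big).$$

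This equals $\big(\lambda+\eta+\kappa_*c_1\eta/C+o(1)\big)L^{-2}$. ∎

In Propositions 8 and 9, let $T\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. Since $\lambda L^{-2}=\alpha(\sigma^2\bar\gamma^2/2)^{1/3}$, identity (10) gives Theorem 3.
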